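# THE DIAMETER OF THE SOLUTION SET IN SAMPLE AVERAGE APPROXIMATION OF STOCHASTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a strongly regular solution of a stochastic variational inequality in $\mathbb R^n$, the sample average approximation (SAA) based on $N$ iid samples eventually has a unique solution if the integrand is smooth. We ask how far apart its solutions can be if the integrand is only Lipschitz. For an integrable Lipschitz modulus, we show that with probability one they are eventually exponentially close to each other. Suppose further that the Lipschitz modulus of the noise, multiplied by the constant of strong regularity, is bounded by $L>1$. We prove that the best exponent valid for all such problems, with probability tending to one, is $\log(2L)/(nL^2)$ up to absolute constant factors. As $L\to\infty$, this exceeds by a logarithmic factor the exponent given by the usual large deviation and covering argument. The matching example is an everywhere differentiable gradient field whose SAA almost surely has at least three solutions for all large $N$.

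*Keywords:* Stochastic variational inequality; sample average approximation; strong regularity; multiple solutions; exponential convergence.

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be closed and convex, let $\xi$ be a random vector with law $P$ and support $\Xi$, and let $F:\mathbb R^n\times\Xi\to\mathbb R^n$ be continuous and integrable in $\xi$. We study the stochastic variational inequality problem (SVIP)

$$0\in\hat F(x)+\mathcal N_{\mathcal K}(x),\qquad \hat F(x):=\mathbb E[F(x,\xi)],\tag{1.1}$$

where $\mathcal N_{\mathcal K}$ is the normal cone mapping. This format includes complementarity problems and the optimality conditions of stochastic programs. Given an independent and identically distributed (iid) sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1.1) is

$$0\in\hat F^N(x)+\mathcal N_{\mathcal K}(x),\qquad \hat F^N(x):=\frac1N\sum_{j=1}^NF(x,\xi^j).\tag{1.2}$$

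For smooth data, Shapiro (2003, Proposition 21) showed that (1.2) eventually has exactly one solution near a solution of (1.1) that is strongly regular in the sense of Robinson (1980). Xu (2010, Proposition 2.2) replaced smoothness by an integrable Lipschitz modulus, and strong regularity by the subinvertibility of King and Rockafellar (1992). He obtained existence but gave up uniqueness. This raises our question: *if strong regularity is kept and only smoothness is dropped, how much of the uniqueness survives?* In other words, how much can the answer depend on which solution of (1.2) a solver returns?

Most SAA theory compares a solution of (1.2) with the true solution; see King and Rockafellar (1993), Xu (2010), Chen, Shapiro and Sun (2019), and Davis, Drusvyatskiy and Jiang (2024). For two SAA solutions, the rates and first order expansions of this theory give distances such as $o(N^{-1/2})$ in probability.

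The closest work is by Tian and Royset. They proved that sample averages converge in the Lipschitz norm under separability or definability conditions (Tian and Royset, 2026). Under strong regularity, such convergence gives uniqueness by the contraction principle. They also showed that it fails for general Lipschitz integrands, because some point can be found at which all the sampled slopes are biased (Tian and Royset, 2025). This leaves our question open, since the bias must now occur at an SAA solution, whose position is dictated by the sample.

Let $D_N$ be the diameter of the set of SAA solutions near a strongly regular solution. We prove the following.

(a) If the Lipschitz modulus is integrable, then $D_N\le e^{-\beta N}$ almost surely for large $N$, for some $\beta>0$ (Theorem 2.1).

(b) If the Lipschitz modulus of the noise $F-\hat F$, times the constant of strong regularity, is at most $L$ with $L\ge1$, then with probability tending to one

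$$D_N\le\exp\Big(-c\,\frac{\log(2L)}{nL^2}\,N\Big)$$

for an absolute constant $c>0$ (Theorem 2.2).

(c) For every $n$ and every $L>1$, one fixed problem satisfies the reverse inequality, with another absolute constant, almost surely for all large $N$ (Theorem 2.3). For $L<1$ the solution is eventually unique.

Part (a) is a short covering argument, which in the setting of (b) gives an exponent of order $1/(nL^2)$. The main work lies in gaining the logarithm and in showing that nothing more can be gained. The logarithm appears because an SAA solution can be located from exact sums over the sample. Such sums overfit the sample less than arbitrary statistics with the same number of possible values (Proposition 2.1).

We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the norm of $L^1(P)$. We write $Pf=\int f\,dP$ and $P_Nf=N^{-1}\sum_jf(\xi^j)$. Densities are taken with respect to $P$, and $I(\cdot\,;\cdot)$ denotes mutual information. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on everything except $N$.

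## 2. Diameter Analysis of the SAA Problem

### 2.1. *Existence and exponential closeness of solutions*

**Definition 2.1.** A solution $x^*$ of (1.1) is *strongly regular with constant* $\alpha>0$ if there are a compact neighborhood $U$ of $x^*$ and $\bar r>0$ with the following property. For $\|y\|\le\bar r$, the inclusion $y\in\hat F(x)+\mathcal N_{\mathcal K}(x)$ has exactly one solution $S(y)$ in $U$, and $S$ is $\alpha$-Lipschitz.

This is strong metric regularity. When $\hat F$ is continuously differentiable, it is equivalent to Robinson's condition; see Dontchev and Rockafellar (2014). Put $G(x,\xi):=F(x,\xi)-\hat F(x)$.

**Assumption 2.1.** The solution $x^*$ is strongly regular with constant $\alpha$, and $G(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz on $U\cap\mathcal K$, where $\mathbb E[\kappa(\xi)]<\infty$.

The second condition holds whenever $F(\cdot,\xi)$ has an integrable Lipschitz modulus. Let $X^N$ be the set of solutions of (1.2) in $U$, and let $D_N:=\operatorname{diam}X^N$, with $\operatorname{diam}\emptyset=0$. With $\Pi$ the projection onto $\{\|y\|\le\bar r\}$, define

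$$H(y,\xi):=-G(S(\Pi y),\xi),\qquad H_N(y):=P_NH(y,\cdot).$$

Then $H(y,\cdot)$ has mean zero, and $H(\cdot,\xi)$ is $\alpha\kappa(\xi)$-Lipschitz on $\mathbb R^n$.

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $A_N$ be the event that $\|\hat F^N-\hat F\|\le\bar r$ on $U\cap\mathcal K$.*

(i) *Almost surely $A_N$ occurs for all large $N$. If $\kappa(\xi)$ and $\|F(x^*,\xi)\|$ have finite moment generating functions near zero, then $1-\operatorname{Prob}(A_N)$ is exponentially small.*

(ii) *On $A_N$, the set $X^N$ is nonempty and is the image under $S$ of the set of fixed points of $H_N$. If $\sup\alpha\kappa<1$, it is a singleton.*

**Proof.** The supremum of $\|\hat F^N-\hat F\|$ is at most its maximum over a finite $\epsilon$-net plus $\epsilon P_N\kappa$. So (i) follows from the strong law and Cramér's theorem. On $A_N$, a point $x\in U\cap\mathcal K$ solves (1.2) exactly when $x=S(y)$ for $y=\hat F(x)-\hat F^N(x)$, and then $y=H_N(y)$. Conversely, $H_N$ takes values in $\{\|y\|\le\bar r\}$, so each of its fixed points gives a solution. Brouwer's and Banach's theorems complete (ii). □

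**Theorem 2.1.** *Under Assumption 2.1 there is $\beta>0$ such that, almost surely, $X^N\ne\emptyset$ and $D_N\le e^{-\beta N}$ for all large $N$. Under the moment conditions of Lemma 2.1(i), the probability that this fails at sample size $N$ is exponentially small in $N$.*

**Proof.** Choose $M\ge1$ with $\mathbb E[\alpha\kappa\mathbf 1_{\alpha\kappa>M}]\le1/16$. Put $\tilde H=H\mathbf 1_{\alpha\kappa\le M}$ and $r=\exp(-N/(32nM^2))$. Fix an $r/(32M)$-net of $\{\|y\|\le\bar r\}$ with $O(r^{-n})$ points. For distinct net points $z,z'$, let

$$s_{z,z'}(\xi)=\frac{(z-z')^T(\tilde H(z,\xi)-\tilde H(z',\xi))}{\|z-z'\|^2}.$$

Then $|s_{z,z'}|\le M$ and $|Ps_{z,z'}|\le1/16$. By Hoeffding's inequality, the probability that some $P_Ns_{z,z'}$ exceeds $2/3$ is

$$O\big(r^{-2n}e^{-N/(8M^2)}\big)=O\big(e^{-N/(16M^2)}\big).$$

Suppose that $A_N$ occurs, that $P_N(\alpha\kappa\mathbf 1_{\alpha\kappa>M})\le1/8$, and that $H_N$ has fixed points $y,y'$ at distance $d\ge r$. The nearest net points $z,z'$ satisfy $\|z-z'\|\ge15d/16$ and

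$$\big\|z-z'-P_N\big(\tilde H(z,\cdot)-\tilde H(z',\cdot)\big)\big\|\le\frac d8+\frac{2(1+M)r}{32M}\le\frac d4.$$

Hence $P_Ns_{z,z'}\ge11/15>2/3$. Both assertions now follow, for any $\beta<1/(32nM^2)$, from Lemma 2.1, the Borel–Cantelli lemma, and the strong law or Cramér's theorem applied to $\alpha\kappa\mathbf 1_{\alpha\kappa>M}$. □

Hölder continuity, which suffices for the exponential convergence in Xu (2010, Theorem 2.1), does not suffice here. Take $\mathcal K=\mathbb R$ and $F(x,\xi)=x-\xi|x|^\gamma$, with $0<\gamma<1$ and $\xi$ a fair sign. The two SAA solutions are at distance $|P_N\xi|^{1/(1-\gamma)}$, which is typically only polynomially small.

### 2.2. *Additive schemes*

**Definition 2.2.** An *additive scheme with $T$ rounds* is a sequence $Y=(Y_1,\dots,Y_T)$ with

$$Y_t=\sum_{j=1}^Nq_t(\xi^j).$$

Here $q_t:\Xi\to\mathbb Z^n$ is measurable, has entries of absolute value at most $N^2$, and is determined by $Y_1,\dots,Y_{t-1}$.

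Put $b:=4n\log N$. For $N\ge3$, each $Y_t$ has at most $e^b$ possible values, as does each of its partial sums. The vector $Y$ is a symmetric function of the sample.

**Proposition 2.1.** *Fix $n$, $\vartheta\in(0,1]$ and*

$$0<R<\frac{\vartheta^2}{64}\log_2\frac2\vartheta .$$

*For each $N$, consider an additive scheme with $Tb\le RN$. Let $\mathcal S$ be a family, determined by $Y$, of at most $N^2$ measurable functions $s:\Xi\to[-1,1]$. Then $\Theta:=\max_{s\in\mathcal S}|P_Ns-Ps|$ satisfies $\operatorname{Prob}(\Theta>\vartheta)\to0$.*

For an arbitrary statistic with $e^{RN}$ values, the corresponding condition has $R$ of order $\vartheta^2$ (Dwork *et al.*, 2015; Russo and Zou, 2016). To gain the logarithm, we split the sample into $K$ groups and show that each dyadic $K\le2/\vartheta$ accounts for a separate amount of information, of order $\vartheta^2N$.

The proof borrows several ideas:

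- the decomposition of the entropy of a random walk into increments (Kaimanovich and Vershik, 1983);
- the variance drop for sums (Artstein *et al.*, 2004; Madiman and Barron, 2007);
- the product structure of communication transcripts (Bar-Yossef *et al.*, 2004);
- a separately concave potential in the style of Burkholder (1984).

We begin with the potential. For $a\in(0,1]$, let

$$\psi(u)=\sqrt{a^2+u^2},\qquad g(t)=\frac{2(t-1)}{t+1},\qquad\chi(t)=\frac{(t-1)^2}{t+1}.$$

For $\rho\in\mathbb R_+^K$, define

$$\Psi(\rho)=\psi\Big(\sum_ig(\rho_i)\Big)-\Big(1+\frac2a\Big)\sum_i\chi(\rho_i),\qquad v_i(\rho)=\Big[\psi'\Big(\sum_lg(\rho_l)\Big)+1+\frac2a\Big]g'(\rho_i).$$

The functions $v_i$ are bounded, and $\Psi(1,\dots,1)=a$.

**Lemma 2.2.** *Let $\rho,\rho'\in\mathbb R^K_+$ differ only in coordinate $l$. Then:*

(i) $\big|\sum_i(\rho_i-1)\big|\le\Psi(\rho)+\frac8a\sum_i(\sqrt{\rho_i}-1)^2$;

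(ii) $\Psi(\rho')-\Psi(\rho)\le(v_l(\rho)-1-2/a)(\rho'_l-\rho_l)$;

(iii) $\rho'_i\,(v_i(\rho')-v_i(\rho))^2\le C_a(\sqrt{\rho'_l}-\sqrt{\rho_l})^2$ *for every $i$, where $C_a$ depends only on $a$.*

**Proof.** We have $g(t)+\chi(t)=t-1$ and $\chi(t)\le2(\sqrt t-1)^2$. Since $\psi(u)\ge|u|$, this gives (i).

Next, $|\psi'|\le1$ and $0\le\psi''\le1/a$. Also $\chi''=-g''=8(1+t)^{-3}$ and $(g')^2\le2\chi''$. Hence

$$\partial_l^2\Psi=\psi''(g')^2+\psi'g''-(1+2/a)\chi''\le0 .$$

As $\partial_l\Psi=v_l-1-2/a$, part (ii) follows.

For (iii), let $d=|(1+\rho_l)^{-1}-(1+\rho_l')^{-1}|$. Since $(\sqrt{\rho_l}+\sqrt{\rho_l'})^2\le2(1+\rho_l)(1+\rho_l')$, we have

$$(1+\rho'_l)d^2\le2\big(\sqrt{\rho'_l}-\sqrt{\rho_l}\big)^2 .$$

Between $\rho_l$ and $\rho_l'$, the function $g$ changes by $4d$ and $g'$ changes by at most $8d$. So $v_l$ changes by at most $d$ times a constant depending on $a$, which settles the case $i=l$. For $i\ne l$, the change in $v_i$ is at most $4d\,g'(\rho_i)/a$, and $\rho_ig'(\rho_i)^2\le16$. □

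**Proof of Proposition 2.1.** Suppose that $E=\{\Theta>\vartheta\}$ has probability at least $p>0$ along a subsequence, to which we restrict $N$. The event $E$ is invariant under permutations of the sample.

*Step 1: the total information.* Let $\pi_j$ be the conditional density of $\xi^j$ given $Y,\xi^1,\dots,\xi^{j-1}$, and put $W_j=\int(\sqrt{\pi_j}-1)^2dP$. By Bayes' formula, $\prod_j\pi_j(\xi^j)=1/\operatorname{Prob}(Y=y)$ on $\{Y=y\}$. Given $Y,\xi^1,\dots,\xi^{j-1}$, the mean of $\pi_j(\xi^j)^{-1/2}$ is $1-W_j/2\le e^{-W_j/2}$. Successive conditioning gives

$$\mathbb E\Big[e^{\frac12\sum_jW_j}\,\Big|\,Y=y\Big]\le\operatorname{Prob}(Y=y)^{-1/2}.$$

There are at most $e^{RN}$ values $y$, so $\mathbb E[e^{\frac12\sum_jW_j}]\le e^{RN/2}$ by the Cauchy–Schwarz inequality. Jensen's inequality yields

$$\sum_{j=1}^N\mathbb E[W_j\mid E]\le RN+2\log(1/p).\tag{2.1}$$

*Step 2: splitting the sample.* Fix $K\in\{1,2,4,\dots\}$ with $K\le2/\vartheta$, and set

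$$a=K\vartheta/2,\qquad m=\lfloor N/K\rfloor,\qquad m'=\lfloor m/2\rfloor .$$

Arrange $Km$ sample points in an array $(\xi_i^k)$, with rows $k\le m$ and columns $i\le K$. Call the remaining points spare. Refine the scheme by letting the columns announce their own sums of $q_t$, one after another, in round $t$. Denote the announcements by $Z_1,\dots,Z_{\bar\tau}$, where $\bar\tau=KT$.

Let $\mathcal F_\tau^k$ be generated by the spare points, rows $1,\dots,k-1$, and $Z_1,\dots,Z_\tau$. Let $\rho^k_{i,\tau}$ be the conditional density of $\xi_i^k$ given $\mathcal F^k_\tau$. In particular, $\rho^k_{i,0}=1$.

The spare points and the earlier announcements determine the current function $q_t$. Thus, once the spare points and the first $k-1$ rows are fixed, each event $\{(Z_1,\dots,Z_\tau)=z\}$ is an intersection of $K$ events, each involving one column. It follows that the columns are conditionally independent given $\mathcal F^k_\tau$. It also follows that $\rho^k_{i,\tau}$ changes with $\tau$ only when column $i$ makes an announcement.

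By this conditional independence, $\rho^k_{i,\bar\tau}$ is unchanged if we also condition on all the points outside column $i$. Given those points, $Y$ and $(Z_1,\dots,Z_{\bar\tau})$ determine each other. So $\rho^k_{i,\bar\tau}$ is $\pi_{N-m+k}$ evaluated at a permutation of the sample. By the symmetry of $E$, for each $i$,

$$\sum_{k=1}^{m'}\mathbb E\Big[\int\big(\sqrt{\rho^k_{i,\bar\tau}}-1\big)^2dP\,\Big|\,E\Big]=\sum_{k=1}^{m'}\mathbb E[W_{N-m+k}\mid E]=:Nw_K.\tag{2.2}$$

The ranges of the index $N-m+k$ for different dyadic $K$ are disjoint. Hence (2.1) gives

$$\sum_Kw_K\le R+o(1).\tag{2.3}$$

*Step 3: the potential.* Write $\rho_\tau^k=(\rho^k_{i,\tau})_{i\le K}$ and $v^k_{i,\tau}=v_i(\rho^k_\tau)$, which are random functions on $\Xi$. Integrate Lemma 2.2(ii) and sum over $\tau$. Since every density has integral one, we obtain

$$\int\Psi(\rho^k_{\bar\tau})\,dP\le a+\sum_iV_i^k,\qquad V_i^k:=\sum_{\tau=1}^{\bar\tau}\int v^k_{i,\tau-1}(\rho^k_{i,\tau}-\rho^k_{i,\tau-1})\,dP.\tag{2.4}$$

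We claim that

$$\mathbb E\Big|\sum_{k=1}^{m'}V_i^k\Big|=o(N).\tag{2.5}$$

For a bounded $\mathcal F^k_\tau$-measurable random function $f$, put

$$\varepsilon^k_{i,\tau}(f)=f(\xi_i^k)-\int f\rho^k_{i,\tau}\,dP .$$

For fixed $i$ and $\tau$, such variables are martingale differences in $k$, relative to $(\mathcal F^{k+1}_\tau)_k$. The $\tau$th term of $V_i^k$ equals $\varepsilon^k_{i,\tau-1}(v^k_{i,\tau-1})-\varepsilon^k_{i,\tau}(v^k_{i,\tau-1})$. As $v^k_{i,0}$ is constant, summation by parts gives

$$V_i^k=-\varepsilon^k_{i,\bar\tau}(v^k_{i,\bar\tau})+\sum_{\tau=1}^{\bar\tau}\varepsilon^k_{i,\tau}(v^k_{i,\tau}-v^k_{i,\tau-1}).$$

The sum over $k$ of the first term has $L^2$ norm $O(\sqrt N)$. For the other terms, let $l$ be the column that announces $Z_\tau$. We use Lemma 2.2(iii) and the bound of the squared Hellinger distance by relative entropy:

$$\mathbb E\big[\varepsilon^k_{i,\tau}(v^k_{i,\tau}-v^k_{i,\tau-1})^2\big]\le C_a\,\mathbb E\int\Big(\sqrt{\rho^k_{l,\tau}}-\sqrt{\rho^k_{l,\tau-1}}\Big)^2dP\le C_a\,I(\text{row }k;Z_\tau\mid\mathcal F^k_{\tau-1}).$$

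By the chain rule, these informations sum over $k$ to at most the entropy of $Z_\tau$, which is at most $b$. Therefore $\sum_kV_i^k$ has $L^2$ norm at most

$$O(\sqrt N)+KT\sqrt{C_ab}=O\big(N/\sqrt{\log N}\big),$$

which proves (2.5).

*Step 4: conclusion.* Let $P'$ be the empirical measure of the first $m'$ rows. The average of $P'$ over all permutations of the sample is $P_N$, while $E$ and $\mathcal S$ are invariant. By convexity,

$$\vartheta\le\mathbb E[\Theta\mid E]\le\mathbb E\Big[\max_{s\in\mathcal S}|P's-Ps|\,\Big|\,E\Big].$$

For $s\in\mathcal S$, we have

$$Km'(P's-Ps)=\sum_{k\le m'}\sum_i\varepsilon^k_{i,\bar\tau}(s)+\sum_{k\le m'}\int s\sum_i(\rho^k_{i,\bar\tau}-1)\,dP .$$

The family $\mathcal S$ is $\mathcal F^1_{\bar\tau}$-measurable. By Azuma's inequality and a union bound, the maximum over $\mathcal S$ of the absolute value of the first sum has mean $O(\sqrt{N\log N})$. We bound the second sum by Lemma 2.2(i), (2.2), (2.4) and (2.5). Conditioning on $E$ multiplies the error terms by at most $1/p$. Thus

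$$\vartheta\le\frac aK+\frac8a\,\frac N{m'}\,w_K+o(1)=\frac\vartheta2+\frac{32}\vartheta\,w_K+o(1).$$

So $w_K\ge\vartheta^2/64-o(1)$ for each of at least $\log_2(2/\vartheta)$ values of $K$. This contradicts (2.3). □

### 2.3. *An improved exponent*

We now locate the SAA solutions by an additive scheme. Each round must yield order $\log N$ correct digits. We achieve this by solving a model problem whose errors are square summable, much as in the analysis of quasi-Newton methods by Broyden, Dennis and Moré (1973).

**Theorem 2.2.** *Let Assumption 2.1 hold with $\alpha\kappa(\xi)\le L$ for all $\xi$, where $L\ge1$. Then*

$$\operatorname{Prob}\Big\{D_N>\exp\Big(-\frac{\log(2L)}{20000\,nL^2}\,N\Big)\Big\}\to0 .$$

**Proof.** Put

$$\vartheta=\frac1{4L},\qquad R=\frac{\log(8L)}{1024L^2},\qquad T=\lfloor RN/b\rfloor,\qquad r=e^{-RN/(17n)}.$$

These values are admissible in Proposition 2.1. By Lemma 2.1, it suffices to show that, with probability tending to one, all fixed points of $H_N$ lie in one ball of radius $r$.

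Subtract $H(0,\xi)\mathbf 1_{\|H(0,\xi)\|>N}$ from $H(y,\xi)$. This changes $H_N$ with probability at most $N\operatorname{Prob}(\|H(0,\xi)\|>N)$, which tends to zero by integrability. The new $H$ is still $L$-Lipschitz in $y$, and its increments in $y$ still have mean zero. For large $N$, it also satisfies $\|H\|\le N+L\bar r\le2N$ everywhere.

*Step 1: the scheme.* Let $\rho_t$ be the conditional density of $\xi^1$ given $Y_1,\dots,Y_t$, with $\rho_0=1$. Put $d_t=\|\rho_t-\rho_{t-1}\|_1$ and

$$\bar H_t(y)=\int H(y,\cdot)\rho_t\,dP=\mathbb E[H_N(y)\mid Y_1,\dots,Y_t].$$

The scheme *halts* at the first $t\le T$, if any, with $\|\rho_t-1\|_1>1/(2L)$. All later functions $q$ are then zero. Before it halts, $\bar H_t$ is a contraction with constant $1/2$, because the increments of $H$ have mean zero. Let $y_t$ be its fixed point.

Start with $f_0=0$ and $e_0=2N$. With $\epsilon_t=e_t/(N\sqrt n)$ and integer parts taken componentwise, define

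$$q_{t+1}=\Big\lfloor\frac{H(y_t,\cdot)-f_t}{\epsilon_t}\Big\rfloor,\qquad f_{t+1}=f_t+\epsilon_tq_{t+1},\qquad e_{t+1}=e_t\Big(2Ld_{t+1}+\frac1N\Big).$$

Both $f_t$ and $P_Nf_t$ are determined by $Y_1,\dots,Y_t$. We claim that, until the scheme halts,

$$\sup_\xi\|H(y_t,\xi)-f_t(\xi)\|\le e_t.\tag{2.6}$$

This holds for $t=0$. If it holds for $t$, then the entries of $q_{t+1}$ are at most $N\sqrt n+1\le N^2$ in absolute value, and $\|H(y_t,\cdot)-f_{t+1}\|\le e_t/N$. Moreover, $\int f_t\rho_{t+1}dP=P_Nf_t=\int f_t\rho_tdP$. Hence, if the scheme does not halt at $t+1$,

$$\|y_{t+1}-y_t\|\le2\|\bar H_{t+1}(y_t)-\bar H_t(y_t)\|=2\Big\|\int(H(y_t,\cdot)-f_t)(\rho_{t+1}-\rho_t)\,dP\Big\|\le2e_td_{t+1}.$$

This proves (2.6) for $t+1$. If the scheme never halts, then (2.6) also gives

$$\|y_T-H_N(y_T)\|=\Big\|\int(H(y_T,\cdot)-f_T)\rho_T\,dP-P_N(H(y_T,\cdot)-f_T)\Big\|\le2e_T.\tag{2.7}$$

*Step 2: its accuracy.* Pinsker's inequality and the chain rule give $\sum_t\mathbb E[d_t^2]\le2I(\xi^1;Y)$. Since the sample is iid and $Y$ is symmetric,

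$$N\,I(\xi^1;Y)\le I(\xi^1,\dots,\xi^N;Y)\le Tb .$$

By Markov's inequality, $T^{-1}\sum_td_t^2\le N^{-2/3}$ with probability tending to one. On this event, if the scheme never halts, the arithmetic–geometric mean inequality gives, for large $N$,

$$e_T\le2N\big(2LN^{-1/3}+N^{-1}\big)^T\le2N\cdot N^{-T/4}\le r/8.\tag{2.8}$$

*Step 3: the test functions.* Choose a set $\Gamma\subset\{\|x\|\ge r\}$ such that every $x$ with $r\le\|x\|\le4N$ satisfies $\|x-x'\|\le\|x'\|/(8L)$ for some $x'\in\Gamma$. There are $O(N)$ dyadic shells in this range, so $O(N)$ points suffice.

If the scheme halts, let $\mathcal S=\{\operatorname{sign}(\rho_T-1)\}$. Otherwise let $\mathcal S$ consist of the functions

$$s_{x'}(\xi)=\frac{x'^T\big(H(y_T+x',\xi)-H(y_T,\xi)\big)}{L\|x'\|^2},\qquad x'\in\Gamma,$$

which have mean zero and take values in $[-1,1]$. Proposition 2.1 gives $\operatorname{Prob}(\Theta>\vartheta)\to0$.

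If the scheme halts, then

$$2\vartheta<\|\rho_T-1\|_1\le\mathbb E[\Theta\mid Y]\le\vartheta+2\operatorname{Prob}(\Theta>\vartheta\mid Y).$$

So it halts with probability at most $(2/\vartheta)\operatorname{Prob}(\Theta>\vartheta)$, which tends to zero.

Finally, suppose that it never halts, that (2.8) holds, and that $y_T+x$ is a fixed point of $H_N$ with $\|x\|\ge r$. Then $\|x\|\le4N$. For the corresponding $x'\in\Gamma$, inequality (2.7) gives

$$\|x'-(H_N(y_T+x')-H_N(y_T))\|\le(1+L)\|x-x'\|+2e_T\le\|x'\|/2 .$$

Thus $P_Ns_{x'}\ge1/(2L)>\vartheta$, and so $\Theta>\vartheta$. This has probability tending to zero, which completes the proof. □

### 2.4. *Multiple solutions and sharpness*

In the following example, the digits of the SAA solution encode a histogram of the sample. At the location that encodes a given histogram, we place a small perturbation tailored to it. The use of the binary digits of $\xi$ follows Tian and Royset (2025), and the encoding is a random linear code.

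**Theorem 2.3.** *For every $n\ge1$ and $L>1$ there is a problem (1.1), with $\mathcal K=\mathbb R^n$ and $\hat F(x)=x$, that has the following properties.*

(i) *The noise $G$ is bounded and $L$-Lipschitz in $x$. Each $F(\cdot,\xi)$ is a gradient field that is differentiable everywhere and $C^\infty$ away from the origin.*

(ii) *Almost surely, for all large $N$, problem (1.2) has at least three solutions in the unit ball $U$, and*

$$D_N\ge\exp\Big(-\frac{4000\log(2L)}{nL^2}\,N\Big).$$

Here $x^*=0$ is strongly regular with $\alpha=1$.

**Proof.** Put

$$\theta=\min(1,2/L),\qquad\lambda=L\theta\in(1,2],\qquad m=\lceil4/\theta^2\rceil,\qquad B=2+\log(m+1).$$

Then $B\le6\log(2L)$. Let $\xi$ be uniform on $\{0,1\}^{\mathbb N}$, which we identify with the Cantor set. The first $\ell$ bits divide it into $2^\ell$ *cells of level $\ell$*.

*Step 1: histograms.* For a probability vector $p$ on the cells of level $\ell$, define

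$$\Delta(p)=\max\Big\{\sum_cp_cs_c:\ |s_c|\le1,\ \sum_cs_c=0\Big\}.$$

Fix a maximizer $s_p$ and regard it as a function of $\xi$, so that $Ps_p=0$. Let $p|_k$ be the vector induced by $p$ at level $k\le\ell$. We also write $p_c$ for the mass of a cell $c$ of such a level. The value $\Delta(p|_k)$ is nondecreasing in $k$.

Let $p^N_\ell$ be the vector of sample frequencies at level $\ell$, and let $\ell_N$ be the first level with $\Delta(p^N_\ell)\ge\theta$. We claim that, except with exponentially small probability,

$$\theta^2N/4<2^{\ell_N}<64\theta^2N.\tag{2.9}$$

Write $M=2^\ell$. Changing one sample point changes $\Delta(p^N_\ell)$ by at most $2/N$. By McDiarmid's inequality, it is therefore within $\theta/4$ of its mean, except with exponentially small probability. This mean is at most $\sum_c\mathbb E|P_N(c)-1/M|\le\sqrt{M/N}$, which proves the left inequality.

For the right inequality, take the least $M\ge32\theta^2N$. If $M>2N$, then fewer than half of the cells are occupied, and $\Delta(p^N_\ell)=1$. If $M\le2N$, let $X$ be the difference between the counts of two sibling cells. With $\mu=2N/M\ge1$, we have $\mathbb EX^2=\mu$ and $\mathbb EX^4\le4\mu^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt\mu/2$. Assigning opposite signs to siblings shows that

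$$\mathbb E\Delta(p^N_\ell)\ge\frac M{2N}\,\mathbb E|X|\ge\sqrt{\frac M{8N}}\ge2\theta .$$

This proves (2.9).

Let $\mathcal T_\ell$ be the set of probability vectors $p$ at level $\ell$ whose entries have a common denominator at most $m2^\ell$, and for which $\Delta(p|_{\ell-1})<\theta\le\Delta(p)$. Under (2.9), we have $p^N_{\ell_N}\in\mathcal T_{\ell_N}$. Also

$$|\mathcal T_\ell|\le\binom{(m+1)2^\ell}{2^\ell}\le e^{(B-1)2^\ell}.$$

*Step 2: the code.* Define scales by

$$r_1=1,\qquad\delta_\ell=r_\ell e^{-B2^\ell/n},\qquad r_{\ell+1}=\frac{\lambda-1}{16\sqrt n}\,\delta_\ell .$$

Attach to every cell $c$ of every level a vector $\zeta_c$, uniform on $[-1,1]^n$. These vectors are independent of each other and of the sample. For $p\in\mathcal T_\ell$, put

$$z(p)=\sum_{k=1}^\ell r_k\sum_{c\text{ of level }k}(p_c-2^{-k})\zeta_c,\qquad\zeta(\xi)=\sum_{k=1}^\infty r_k\sum_{c\text{ of level }k}(\mathbf 1_c(\xi)-2^{-k})\zeta_c .$$

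The function $\zeta$ is continuous, has mean zero, and satisfies $\|\zeta\|\le4\sqrt n$. If $p^N_\ell=p$, then

$$\|P_N\zeta-z(p)\|\le4\sqrt n\,r_{\ell+1}=(\lambda-1)\delta_\ell/4.\tag{2.10}$$

Fix $\ell_0\ge3$ such that $\delta_\ell\le2^{-3\ell}/8$ for all $\ell\ge\ell_0$. Call $p\in\mathcal T_\ell$ *retained* if $\ell\ge\ell_0$ and the following two conditions hold:

(R1) $2^{-3\ell}\le\|z(p)\|\le2^{-\ell/3}$;

(R2) $\|z(p)-z(p')\|>2\delta_{\ell'}$ for every $p'\in\mathcal T_{\ell'}$ other than $p$, whenever $\ell/10\le\ell'\le\ell$.

The closed balls with centers $z(p)$ and radii $\delta_\ell$, for retained $p$, are pairwise disjoint. For levels $\ell/10\le\ell'\le\ell$, this follows from (R2). For $\ell'<\ell/10$, condition (R1) gives $\|z(p')\|-\|z(p)\|\ge2^{-3\ell'}/2>2\delta_{\ell'}$. By (R1), the balls avoid the origin and accumulate nowhere else.

We next show that $p=p^N_{\ell_N}$ is almost surely retained for all large $N$. Condition on a sample satisfying (2.9), and write $\ell=\ell_N$, so that $2^\ell$ is of order $N$. We use the fact that, for any vector $V$ independent of $\zeta_c$,

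$$\operatorname{Prob}(\|\gamma\zeta_c+V\|\le\epsilon)\le(\epsilon/|\gamma|)^n .$$

For $p'$ as in (R2), we have $p|_{\ell'}\ne p'$. Indeed, if $\ell'<\ell$, then $\Delta(p|_{\ell'})<\theta\le\Delta(p')$. So $|p_c-p'_c|\ge m^{-2}4^{-\ell}$ for some cell $c$ of level $\ell'$. Consequently (R2) fails with probability at most

$$\sum_{\ell/10\le\ell'\le\ell}|\mathcal T_{\ell'}|\,(2m^24^\ell)^ne^{-B2^{\ell'}}\le\ell\,(2m^24^\ell)^n\exp(-2^{\ell/10}).$$

If the four frequencies at level 2 are not all equal, one of them differs from $1/4$ by at least $1/(4N)$. The lower bound in (R1) then fails with probability at most $(4N2^{-3\ell}/r_2)^n=O(N^{-2})$. The four frequencies are equal with probability $O(N^{-3/2})$. The upper bound in (R1) follows for large $N$ from (2.10) and the inequality $\|P_N\zeta\|\le N^{-2/5}$. By Hoeffding's inequality, the latter fails with probability at most $2n\exp(-cN^{1/5})$ for some $c>0$.

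All these failure probabilities are summable in $N$. By the Borel–Cantelli lemma and Fubini's theorem, we can *fix* the vectors $\zeta_c$ so that, almost surely, (2.9) holds and $p^N_{\ell_N}$ is retained for all large $N$.

*Step 3: the integrand.* Let $\sigma$ be an odd $C^\infty$ function with $|\sigma'|\le1$, such that $\sigma(t)=t$ for $|t|\le1/3$ and $\sigma(t)=0$ for $|t|\ge1$. Put $h(x)=\sigma(\|x\|)x/\|x\|$, with $h(0)=0$. This is the gradient of a smooth radial function supported in the unit ball. Its Jacobian has eigenvalues $\sigma'(\|x\|)$ and $\sigma(\|x\|)/\|x\|$, so $h$ is 1-Lipschitz. Define

$$F(x,\xi)=x-\zeta(\xi)-L\sum_{\ell\ge\ell_0}\ \sum_{\text{retained }p\in\mathcal T_\ell}s_p(\xi)\,\delta_\ell\,h\Big(\frac{x-z(p)}{\delta_\ell}\Big).$$

The terms of the series have disjoint supports, and the series converges uniformly. Hence $F$ is continuous and $\hat F(x)=x$. Away from the origin, the series is locally finite and its Jacobian has norm at most $L$. At the origin it has derivative zero, by (R1) and because $2^{3\ell}\delta_\ell\to0$. This proves (i).

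*Step 4: the solutions.* Suppose that $p=p^N_{\ell_N}$ is retained, and write $\ell=\ell_N$. By (2.10), $P_N\zeta=z(p)+\delta_\ell\omega e$ for a unit vector $e$ and some $\omega\in[0,(\lambda-1)/4]$. For $|t|\le1$,

$$\hat F^N(z(p)+\delta_\ell te)=\delta_\ell\big[t-\omega-L\Delta(p)\sigma(t)\big]e .$$

Since $L\Delta(p)\ge\lambda$, the bracket has signs $-,+,-,+$ at $t=-1,-\frac13,\frac13,1$. So there are three solutions, all in $U$ for large $N$, and $D_N\ge2\delta_\ell/3$. Finally, the definition of the scales and (2.9) give

$$\log\frac1{\delta_\ell}\le\frac{2B\,2^\ell}n+O(\ell)\le\frac{128B\theta^2}n\,N+O(\log N)\le\frac{3072\log(2L)}{nL^2}\,N+O(\log N).$$

This proves (ii). □

To summarize, let $\beta(n,L)$ be the supremum of all $\beta$ such that $\operatorname{Prob}(D_N>e^{-\beta N})\to0$ for every problem in $\mathbb R^n$ satisfying Assumption 2.1 with $\alpha\kappa\le L$. Lemma 2.1 and Theorems 2.2 and 2.3 give the following.

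**Corollary 2.1.** *If $L<1$, then $\beta(n,L)=\infty$. If $L>1$, then*

$$\frac1{20000}\,\frac{\log(2L)}{nL^2}\le\beta(n,L)\le4000\,\frac{\log(2L)}{nL^2}.$$

We have not optimized the constants. Theorem 2.2 is a statement in probability, and we do not know whether its exponent also holds with an exponentially small failure probability, as that of Theorem 2.1 does.

## 3. Stochastic Complementarity Problems

For $\mathcal K=\mathbb R^n_+$, problem (1.1) becomes

$$x\ge0,\qquad\hat F(x)\ge0,\qquad x^T\hat F(x)=0.\tag{3.1}$$

The mean $\hat F$ is often smooth even when $F$ is not, and strong regularity can then be checked on a matrix. For a solution $x^*$, let $J_+=\{i:x_i^*>0\}$ and $J_0=\{i:x_i^*=\hat F_i(x^*)=0\}$.

**Theorem 3.1.** *Suppose that, near $x^*$, the mean $\hat F$ is continuously differentiable and $F(\cdot,\xi)$ has an integrable Lipschitz modulus. Suppose that the block of $\nabla\hat F(x^*)$ indexed by $J_+$ is nonsingular, and that its Schur complement in the block indexed by $J_+\cup J_0$ is a P-matrix.*

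*Then there is $\beta>0$ such that, almost surely for large $N$, the SAA of (3.1) has solutions near $x^*$, and any two of them are within $e^{-\beta N}$. If $\alpha\kappa\le L$ with $L\ge1$, then the bound of Theorem 2.2 holds. For $L>1$, the order of its exponent cannot be improved.*

**Proof.** The matrix condition implies strong regularity (Robinson, 1980, Theorem 3.1), so Theorems 2.1 and 2.2 apply. For the last assertion, translate the example of Theorem 2.3 by $(2,\dots,2)$. The set $U$ then lies in the interior of $\mathbb R^n_+$. □

In that example $J_0$ is empty and $\nabla\hat F$ is the identity. Thus strict complementarity does not restore uniqueness.

## 4. Application to Stochastic Programs with Stochastic Constraints

Consider the program

$$\min_{x\in\mathbb R^n}\ \mathbb E[f_0(x,\xi)]\quad\text{s.t.}\quad\mathbb E[f_i(x,\xi)]\le0\ \ (1\le i\le s),\qquad\mathbb E[f_i(x,\xi)]=0\ \ (s<i\le m),\tag{4.1}$$

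where each $f_i$ and $\nabla_xf_i$ is continuous and integrable in $\xi$. Suppose that each $\nabla_xf_i(\cdot,\xi)$ has an integrable Lipschitz modulus on bounded sets. The Karush–Kuhn–Tucker (KKT) system of (4.1) is then problem (1.1) in the variable $(x,\mu)$, with

$$F=\Big(\nabla_xf_0+\sum_{i=1}^m\mu_i\nabla_xf_i,\ -f_1,\dots,-f_m\Big),\qquad\mathcal K=\mathbb R^n\times\mathbb R^s_+\times\mathbb R^{m-s}.$$

The KKT system of the sampled program is (1.2).

**Theorem 4.1.** *Let $(x^*,\mu^*)$ be a strongly regular KKT pair of (4.1). There is $\beta>0$ such that, almost surely for large $N$, the sampled program has KKT pairs near $(x^*,\mu^*)$, and any two of them are within $e^{-\beta N}$. If $\alpha\kappa\le L$ with $L\ge1$, then the bound of Theorem 2.2 holds with $n+m$ in place of $n$.*

*For $m=0$ and $L>1$, the order of this exponent cannot be improved, and the stationary point need not be unique. This is so even when $\mathbb E[f_0(x,\xi)]=\frac12\|x\|^2$ and every $f_0(\cdot,\xi)$ is twice differentiable with uniformly bounded Hessian.*

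**Proof.** The hypotheses give $F$ an integrable Lipschitz modulus on bounded sets. So Assumption 2.1 holds, and Theorems 2.1 and 2.2 apply. For the last assertions, let $f_0(\cdot,\xi)$ be the potential of the field in Theorem 2.3 that vanishes at the origin. □

If the expectations in (4.1) are twice continuously differentiable, strong regularity follows from linear independence of the active gradients and the strong second order sufficient condition (Robinson, 1980, Theorem 4.1).
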